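# The simulation complexity of convex stochastic optimization in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many sample paths are needed to solve a convex stochastic optimization problem in continuous time when the data process is accessible only through a conditional simulator. The controls are bounded, the state is the integral of a bounded random matrix times the control, and the costs are convex, bounded at the origin, and Lipschitz in the Euclidean norm. Constraints on the state may enter only through such costs. The data need not be Markovian or regular in time. With all bounds normalized to one, the worst-case number of simulator calls required for an $\varepsilon$-accurate optimal value, or for one decision of an $\varepsilon$-optimal policy, is $\exp(\Theta(\varepsilon^{-2/3}))$. If the costs have $\nu$-Hölder gradients in the state, it is $\exp(\Theta(\varepsilon^{-2/(3+3\nu)}))$. The upper bounds hold in every dimension. They come from using stage-aggregation on sampled binary trees to precondition an accelerated gradient method. The lower bounds hold for all algorithms, on instances whose dimension is polynomial in $1/\varepsilon$.

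**Key words.** Stochastic optimization, stochastic control, stage-aggregation, scenario trees, oracle complexity

## 1 Introduction

We consider convex stochastic optimization problems with a continuum of decision stages and arbitrarily many state variables. Kuhn [8], building on [7], bounds such problems by problems with finitely many stages in which information arrives slightly too early or too late. He proves that the bounds converge, without a rate. The purpose of this construction is to keep scenario trees small. We answer the quantitative question behind it: how many scenarios does a given accuracy require?

The standard framework for this question grants access to a conditional simulator of the data. With $T$ stages, sample average approximation and dynamic stochastic approximation have guarantees of order about $\varepsilon^{-2T}$ [9, 18, 19], and exponential growth in $T$ does occur for the former [13]. These guarantees are void in continuous time. More recent methods evaluate gradient iterations recursively, only on the histories that are needed. Zhang and Jaillet [20] obtain $\exp(O(\varepsilon^{-2}))$ calls per stage for costs that couple consecutive decisions. Cetin, Chen and Goldberg [4], who also use acceleration, obtain $\exp(\mathrm{poly}(1/\varepsilon))$ calls per decision for packing problems. Şen, Hu and Kuhn [15] set the goal of black-box methods that are polynomial in $1/\varepsilon$ with an exponent independent of $T$, and reach it for nested expectations. We know of no earlier matching bounds for continuous-time problems.

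Our main result, Theorem 8.4, concerns problems with bounded controls, integral dynamics and convex Lipschitz costs, normalized as in Section 3. It states that

$$\log\big(\text{number of simulator calls needed for accuracy }\varepsilon\big)=\Theta\big(\varepsilon^{-2/(3+3\nu)}\big).$$

Here $\nu=0$ for general Lipschitz costs, and $\nu\in(0,1]$ if the gradients with respect to the state are $\nu$-Hölder. The exponent is thus $2/3$ for nonsmooth and $1/3$ for smooth costs. Unlike [8], we allow random matrices in the dynamics and require no Markov, martingale or saddle structure. On the other hand, we need bounded coefficients and admit state constraints only through penalties. We count simulator calls, not arithmetic operations.

The exponent $2/3$ arises as follows. Aggregation to $N$ stages can cause an error of order $N^{-1/2}$, so on its own it needs $\varepsilon^{-2}$ stages. Smoothing with acceleration [12] needs on its own about $1/\varepsilon$ nested gradient steps. We solve the aggregated problem exactly and use gradient steps only to correct the error of aggregation. After $k$ steps, that error is of order $N^{-1/2}/k$. One might expect these steps to cost $2^{Nk}$ scenarios. However, resampling a path erases all resampling previously done at later dates, and this brings the cost down to $e^{O(N+k)}$. The choice $N\approx k\approx\varepsilon^{-2/3}$ gives the upper bound.

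Several ingredients are borrowed. Limited foresight comes from [7, 8], and charging for foresight is the principle of [3, 14]. Sampled problems serve as preconditioners in [17]. We also use accelerated proximal gradients [1], regularization as in [5, 10], multilevel sampling [2, 6, 15], trees with a distinguished branch [11], and Shamir's secret sharing [16].

Sections 2 and 3 describe the model. Section 4 measures the foresight contained in a sampled binary tree, and Section 5 compensates for it by a penalty. Section 6 solves the penalized problem by an ideal iteration, which Section 7 implements with the simulator. Section 8 proves the lower bound and the main theorem.

## 2 Preliminaries

Let $\Omega$ be the space of right-continuous paths with left limits from $[0,1]$ to a Euclidean space, starting at $0$. The data process $\zeta$ is a random element of $\Omega$ with law $P$, and $\mathcal F_t:=\sigma(\zeta_r\mid r\le t)$. A Borel function of $(t,\omega)$ is *non-anticipative* if it depends on $\omega$ only through $\omega|_{[0,t]}$.

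A *simulator* is a Borel map $S:[0,1]\times\Omega\times[0,1]\to\Omega$ with two properties. First, $S(t,\omega,U)$ is non-anticipative and agrees with $\omega$ on $[0,t]$. Second, if the *seed* $U$ is uniformly distributed, then the law of $S(t,\omega,U)$ is a version of the conditional law of $\zeta$ given $\mathcal F_t$. A *call* is one evaluation of $S$ at arguments chosen by the algorithm. The first property implies

$$S(t,S(t',\omega,U'),U)=S(t,\omega,U)\qquad\text{for }t\le t'. \tag{2.1}$$

We write $|\cdot|$ for Euclidean norms and for $L^2$-norms in time, and $\|\cdot\|$ for $L^2$-norms that also average over the scenario. The symbols $C,C_1,C_2$ denote universal constants.

## 3 Problem formulation

A control $u$ is *admissible* if it is non-anticipative and $u_t\in\Gamma_t(\zeta)$ almost everywhere. We minimize

$$J(u):=\mathrm E\Big[\int_0^1c_t(u_t,z_t,\zeta)\,dt+g(z_1,\zeta)\Big],\qquad z_t=\int_0^tW_r(\zeta)u_r\,dr, \tag{$\mathcal P$}$$

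over all admissible controls. For a fixed $\nu\in[0,1]$ we impose the following conditions.

**(C1)** $\Gamma_t(\omega)$ is a nonempty closed convex subset of the unit ball of $\mathbb R^n$, and $W_t(\omega)\in\mathbb R^{d\times n}$ has operator norm at most $1$. The maps $\Gamma,W,c,g$ are Borel, and $\Gamma,W,c$ are non-anticipative.

**(C2)** $c_t(u,z,\omega)$ is jointly convex in $(u,z)$ and $1$-Lipschitz in each of $u$ and $z$. The function $g(z,\omega)$ is convex and $1$-Lipschitz in $z$. Moreover, $|c_t(0,0,\omega)|\le1$ and $|g(0,\omega)|\le1$.

**(C3)** If $\nu>0$, then $c$ and $g$ are differentiable in $z$, and these gradients are $\nu$-Hölder in $z$ with constant $1$.

Other horizons and bounds reduce to these by a change of units, which rescales $\varepsilon$.

**Example 3.1.** Consider a version of the hydropower model in [8] with $d$ reservoirs. The control collects the pumping and release rates, and the storage levels equal $z_t$ plus the cumulative inflows. The cost rate is the net expenditure on the spot market plus a multiple of the distance from the storage levels to their feasible box. If prices and inflows are bounded, then (C1) and (C2) hold after scaling, whatever the dependence among the data.

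An *algorithm* is a measurable, possibly randomized and adaptive procedure. It knows $\varepsilon,\nu,\Gamma,W,c,g$, but learns about $P$ only through calls.

**Definition 3.2.** Let $Q^{\rm val}_\nu(\varepsilon)$ be the least $Q$ for which some algorithm, on every instance satisfying (C1)–(C3), makes at most $Q$ calls and returns $\hat V$ with $\mathrm E|\hat V-\inf\mathcal P|\le\varepsilon$. Let $Q^{\rm pol}_\nu(\varepsilon)$ be the least $Q$ for which some algorithm, on every such instance, computes $u_t(\omega)$ from $t$, $\omega|_{[0,t]}$ and its random numbers with at most $Q$ calls, where $u$ is admissible and $\mathrm EJ(u)\le\inf\mathcal P+\varepsilon$. The random numbers are drawn once and are shared by all dates.

The two quantities are related by a Monte Carlo argument, given in Appendix A.

**Lemma 3.3.** *For $\varepsilon\le1$ we have $Q^{\rm val}_\nu(2\varepsilon)\le C\varepsilon^{-4}\big(1+Q^{\rm pol}_\nu(\varepsilon)\big)$.*

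It is convenient to regard state trajectories as elements of $Z:=L^2([0,1],\mu;\mathbb R^d)$, where $\mu$ is the average of Lebesgue measure and the point mass at $1$. Define $A_t:\mathbb R^n\to Z$ by $A_tu:=1_{[t,1]}W_tu$. This operator is non-anticipative and has norm at most $1$. A control $v$ generates the trajectory $Av:=\int_0^1A_tv_t\,dt$. Suppressing $\omega$, put

$$\Phi(v,z):=\int_0^1c_t(v_t,z_t)\,dt+g(z_1).$$

Then $J(u)=\mathrm E\,\Phi(u,Au)$. The functional $\Phi$ is jointly convex, $1$-Lipschitz in $v$, and $2$-Lipschitz in $z\in Z$. In particular, $J$ is $3$-Lipschitz.

## 4 Stage-aggregation on sampled trees

Fix an integer $N\ge2$ and set $h:=1/N$, $t_j:=jh$, $I_j:=[t_{j-1},t_j)$ and $\rho:=\sqrt{2h}$.

**Definition 4.1.** A *forest* $f$ with offset $\tau\in[0,1)$ is a family of independent uniform seeds $U_{j,b}$, where $1\le j\le N$ and $b$ is a binary word of length $|b|\le N-j$. Its *moves* are the maps

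$$f_{j,\emptyset}(\omega):=S(t_{j-1}+\tau h,\,\omega,\,U_{j,\emptyset}),\qquad f_{j,be}(\omega):=S(t_{j+|b|},\,f_{j,b}(\omega),\,U_{j,be}),\quad e\in\{0,1\}.$$

A *planter* consists of a forest $f$ with offset $0$ and an independent uniform word $\alpha\in\{0,1\}^N$. The *tree planted on* $\omega$ is the family of paths $\theta=(\theta^a)_{a\in\{0,1\}^N}$, called *leaves*, given by $\theta^\alpha:=\omega$ and

$$\theta^a:=f_{j,\,a_{j+1}\cdots a_N}(\omega)\quad\text{if $j$ is the first index with }a_j\neq\alpha_j.$$

Leaves whose indices share their first $j$ bits agree on $[0,t_j]$. We call this common restriction a *node* of level $j$.

Now let $\theta$ be the tree planted on $\zeta$ by an independent planter. Given $\alpha$ and the nodes of level $j-1$, the nodes of level $j$ are independent, and each follows the conditional law of $\zeta|_{[0,t_j]}$ given its parent. This description does not involve $\alpha$. Hence $\theta$ is an ordinary conditionally sampled binary tree, $\alpha$ is independent of $\theta$, and $\zeta=\theta^\alpha$. Define

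$$\mathcal H_t:=\sigma(\theta,\alpha_1,\dots,\alpha_j)\supset\mathcal F_t\qquad\text{for }t\in I_j.$$

A control adapted to $\mathbb H:=\{\mathcal H_t\}$ is simply a policy on the sampled tree.

Let $Y$ be the space of square-integrable $Z$-valued functions of $\zeta$. For $y\in Y$ put

$$M_t:=\mathrm E(y\mid\mathcal F_t),\qquad D_j:=\mathrm E|M_{t_j}-M_{t_{j-1}}|^2,\qquad \Delta_j:=\sum_{i\ge0}2^{-i}D_{j+i},$$

with $D_j:=0$ for $j>N$. Since $\sum_jD_j\le\|y\|^2$, we have

$$h\sum_j\Delta_j\le\rho^2\|y\|^2. \tag{4.1}$$

For $t\in I_j$, the conditional expectation $\bar y_j:=\mathrm E(y\mid\mathcal H_t)$ is the average of $y$ over the leaves below the current node.

**Lemma 4.2.** *Let $y\in Y$ and $t\in I_j$.*

*(i) $\mathrm E|\bar y_j-M_{t_j}|^2=\sum_{i\ge1}2^{-i}D_{j+i}$ and $\mathrm E|\bar y_j-M_t|^2\le\Delta_j$.*

*(ii) Let $f$ be a forest independent of $\zeta$ with offset $\tau$, where $t=t_{j-1}+\tau h$. The average of $y(f_{j,b}(\zeta))$ over $|b|=N-j$ has conditional mean $M_t$ given $\zeta$. Its mean square distance from $M_t$ is at most $\Delta_j$.*

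*Proof.* On each leaf, expand $y-M_{t_j}$ into the increments $M_{t_{j+i}}-M_{t_{j+i-1}}$, $i\ge1$. The $i$th increment depends only on the ancestor of level $j+i$. It therefore contributes $2^i$ terms of weight $2^{-i}$ to $\bar y_j$, each with second moment $D_{j+i}$. Given the preceding level, these terms are independent and centered. Thus all terms are orthogonal to each other and to $M_{t_j}-M_t$, whose second moment is at most $D_j$. This proves (i). The same expansion, with $M_{t_j}-M_t$ evaluated at $f_{j,\emptyset}(\zeta)$, proves (ii). □

For a time change $\varphi:[0,1]\to[0,1]$ and a square-integrable process $v$, define

$$A^\varphi v:=\int_0^1\mathrm E(A_tv_t\mid\mathcal F_{\varphi(t)})\,dt\in Y.$$

We only use step functions, the constant $1$ and the identity. Note that

$$\mathrm E\langle y,A^\varphi v\rangle=\mathrm E\int_0^1\langle M_{\varphi(t)},A_tv_t\rangle\,dt. \tag{4.2}$$

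Write $\bar v_t:=\mathrm E(v_t\mid\mathcal F_t)$ for the non-anticipative projection of $v$. Then $A^{\rm id}v=A\bar v$. The next lemma shows that this projection changes the expected state given $\zeta$ very little, even if it changes the control a lot.

**Lemma 4.3.** *(i) If $t-\delta\le\varphi(t)\le\psi(t)\le t+\delta$ for all $t$, then*

$$\int_0^1\mathrm E|M_{\psi(t)}-M_{\varphi(t)}|^2dt\le2\delta\|y\|^2\qquad\text{and}\qquad\|(A^\psi-A^\varphi)v\|^2\le2\delta\|v\|^2.$$

*(ii) If $v$ is $\mathbb H$-adapted, then $\|(A^1-A^{\rm id})v\|\le\rho\|v\|$.*

*(iii) If $v$ is $\mathbb H$-adapted, $r\ge0$ is an integer, and $\psi=t_{\min\{j+r,N\}}$ on $I_j$, then $\|(A^1-A^\psi)v\|^2\le2^{-r}h\|v\|^2$.*

*Proof.* The function $V(t):=\mathrm E|M_t|^2$ is nondecreasing and bounded by $\|y\|^2$. Extend it by its endpoint values outside $[0,1]$. The integral in (i) is at most $\int_0^1(V(t+\delta)-V(t-\delta))\,dt\le2\delta\|y\|^2$. The second claim in (i) follows from (4.2) and the Cauchy–Schwarz inequality.

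In (ii) and (iii), $A_tv_t$ is $\mathcal H_t$-measurable, so the other factor in (4.2) may be conditioned on $\mathcal H_t$. For (ii), this turns $y-M_t$ into $\bar y_j-M_t$, and Lemma 4.2(i) and (4.1) give the claim. For (iii), apply the identity in Lemma 4.2(i) to $y-M_{\psi(t)}$. This yields

$$\mathrm E\big|\mathrm E(y-M_{\psi(t)}\mid\mathcal H_t)\big|^2=\sum_{i>r}2^{-i}D_{j+i},$$

whose integral over $t$ is at most $2^{-r}h\|y\|^2$. □

**Remark 4.4.** Suppose that decisions in $I_j$ may use $\mathcal F_{t_j}$, as under the advanced filtration of [8]. By Lemma 4.3(i) and Jensen's inequality, the optimal value drops by at most $2\rho=O(N^{-1/2})$. This order is attained. Let a scalar control drive the $j$th state coordinate during $I_j$, reveal an independent fair sign $b_j$ at $t_j$, and take $c=0$ and $g(z)=N^{-1/2}\sum_jb_jz^j$. The value is $0$ without foresight and $-N^{-1/2}$ with it.

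## 5 Penalty reformulation

Fix $\varepsilon\in(0,1]$ and set

$$\beta:=4\varepsilon^{-(1-\nu)/(1+\nu)},\qquad N:=\big\lceil(\beta/\varepsilon)^{1/3}\big\rceil=\big\lceil4^{1/3}\varepsilon^{-2/(3+3\nu)}\big\rceil. \tag{5.1}$$

Then $\beta\ge4$ and $2\le N\le3/\varepsilon$.

Let $p=p(v,z)\in Z$ be the gradient of $\Phi$ in $z$ if $\nu>0$, and let $p:=0$ if $\nu=0$. In both cases $|p|\le2$, and

$$\Phi(v,z+w)-\Phi(v,z)-\langle p,w\rangle\le2|w|^{1+\nu}\le2\varepsilon+\tfrac\beta2|w|^2. \tag{5.2}$$

The first inequality follows from (C2) and (C3), because $\mu$ is a probability measure. For the second, distinguish whether $|w|^{1+\nu}\le\varepsilon$ or not. Define

$$\Phi^\beta(v,z):=\sup_{w\in Z}\big\{\Phi(v,z+w)-\tfrac\beta2|w|^2\big\}.$$

This functional is finite, jointly convex and Lipschitz. Its definition and (5.2), respectively, give

$$\Phi(v,z')\le\Phi^\beta(v,z)+\tfrac\beta2|z'-z|^2, \tag{5.3}$$

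$$\Phi^\beta(v,z-p/\beta)+\tfrac1{2\beta}|p|^2\le\Phi(v,z)+2\varepsilon. \tag{5.4}$$

For $\nu=0$ one could simply use $\Phi+2/\beta$, which has the same properties.

Let $X$ be the Hilbert space of pairs $x=(v,s)$, where $v$ is a square-integrable $\mathbb H$-adapted control and $s$ is a square-integrable $Z$-valued function of $(\theta,\alpha)$. The variable $s$ will shift the state. Define $K:X\to Y$ by

$$Kx:=\mathrm E(s\mid\mathcal F_1)-\rho^{-1}(A^1-A^{\rm id})v.$$

Lemma 4.3(ii) gives $\|K\|\le\sqrt2$. By (4.2), the adjoint is

$$K^*y=\big(v^y,\,y\big),\qquad v^y_t=-\rho^{-1}A_t^*(\bar y_j-M_t)\quad\text{for }t\in I_j. \tag{5.5}$$

Put $G(x):=\mathrm E\,\Phi^\beta(v,Av-\rho s)$ if $v_t\in\Gamma_t$ and $|s|\le1/\rho$ almost everywhere, and $G(x):=+\infty$ otherwise. The penalized objective is

$$\Psi(x):=G(x)+\tfrac12\beta\rho^2\|Kx\|^2.$$

**Proposition 5.1.** *(i) If $\Psi(x)<\infty$, then $\bar v$ is admissible and $\Psi(x)\ge J(\bar v)\ge\inf\mathcal P$.*

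*(ii) There is $x^\circ=(v^\circ,s^\circ)\in X$ with $\Psi(x^\circ)\le\inf\mathcal P+3\varepsilon$, $Kx^\circ=s^\circ$ and $\|s^\circ\|^2\le2N/\beta^2$.*

*Proof.* (i) The control $\bar v$ is admissible because $\Gamma_t$ is closed, convex and $\mathcal F_t$-measurable. Let $(\tilde v,\tilde s):=\mathrm E(x\mid\mathcal F_1)$. Jensen's inequality gives $G(x)\ge\mathrm E\,\Phi^\beta(\tilde v,A^1v-\rho\tilde s)$. Since $A\bar v-(A^1v-\rho\tilde s)=\rho Kx$, inequality (5.3) implies $\Psi(x)\ge\mathrm E\,\Phi(\tilde v,A\bar v)$. Both $c_t$ and $(A\bar v)_t$ are $\mathcal F_t$-measurable. Applying Jensen's inequality given $\mathcal F_t$ for each $t$, we obtain $\mathrm E\,\Phi(\tilde v,A\bar v)\ge J(\bar v)$.

(ii) Take an admissible $v^\circ$ with $J(v^\circ)\le\inf\mathcal P+\varepsilon$, and put $s^\circ:=p(v^\circ,Av^\circ)/(\beta\rho)$. Then $|s^\circ|\le2/(\beta\rho)\le1/\rho$. As $A^1v^\circ=A^{\rm id}v^\circ$, we have $Kx^\circ=s^\circ$. Finally, (5.4) gives $\Psi(x^\circ)\le J(v^\circ)+2\varepsilon$. □

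## 6 Acceleration

The penalty in $\Psi$ has a Lipschitz gradient with constant $L:=2\beta\rho^2=4\beta/N$. The factor $1/N$ is the gain from stage-aggregation.

The term $G$ can be handled exactly. An element $x\in X$ assigns to each tree $\theta$ a family $x(\theta)=(v^a,s^a)_a$, in which $v^a=v^{a'}$ on $I_j$ whenever $a$ and $a'$ share their first $j$ bits. Both $G(x)$ and $\|x\|^2$ are expectations over $\theta$ of averages over $a$. Consequently,

$$\operatorname{prox}(\xi):=\arg\min_{x\in X}\big\{G(x)+\tfrac L2\|x-\xi\|^2\big\}$$

can be computed tree by tree. Its value at $\theta$ is the solution of a strongly convex $N$-stage problem on that tree. It depends only on $\theta$ and $\xi(\theta)$, and it is nonexpansive in $\xi(\theta)$.

This dependence is Borel. Indeed, pointwise projections of a countable dense set provide a dense sequence of Borel selections of the feasible set, and near-minimizers converge by strong convexity.

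We use the method of [1]. Let $\lambda_1:=1$, and define $\lambda_i>1$ by $\lambda_i^2-\lambda_i=\lambda_{i-1}^2$. A *run* from $x_0$ sets $\xi_1:=x_0$ and, for $i=1,\dots,N$,

$$x_i:=\operatorname{prox}\big(\xi_i-\tfrac12K^*K\xi_i\big),\qquad\xi_{i+1}:=x_i+\frac{\lambda_i-1}{\lambda_{i+1}}(x_i-x_{i-1}).$$

Every run satisfies

$$\Psi(x_N)-\Psi(x^\circ)\le8\beta N^{-3}\|x_0-x^\circ\|^2. \tag{6.1}$$

Since $x^\circ$ need not be a minimizer, we recall the argument. A proximal gradient step satisfies $\Psi(x_i)+\frac L2\|x-x_i\|^2\le\Psi(x)+\frac L2\|x-\xi_i\|^2$ for all $x$. Insert $x=(1-1/\lambda_i)x_{i-1}+x^\circ/\lambda_i$ and use convexity. This shows that

$$\lambda_i^2\big(\Psi(x_i)-\Psi(x^\circ)\big)+\tfrac L2\|x^\circ-\lambda_ix_i+(\lambda_i-1)x_{i-1}\|^2$$

is nonincreasing in $i$, and at most $\frac L2\|x^\circ-x_0\|^2$ for $i=1$. As $\lambda_N\ge N/2$, (6.1) follows.

**Proposition 6.1.** *Let $x'$ be the result of a run from $0$, and let $x''$ be the result of a run from $(0,Kx')$. Then $\Psi(x'')\le\inf\mathcal P+123\varepsilon$.*

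*Proof.* The value of $\Psi$ at the midpoint of $x'$ and $x^\circ$ is at least $\inf\mathcal P$. Hence the parallelogram law, (6.1) and Proposition 5.1(ii) give

$$\frac\beta{4N}\|Kx'-s^\circ\|^2\le\frac{\Psi(x')+\Psi(x^\circ)}2-\inf\mathcal P\le3\varepsilon+\frac{4\beta}{N^3}\Big(1+\frac{2N}{\beta^2}\Big).$$

Thus $\|Kx'-s^\circ\|^2\le12N\varepsilon/\beta+16/N^2+32/(N\beta^2)\le14$. The second run therefore starts at squared distance at most $15$ from $x^\circ$. Now apply (6.1) again and use $\beta/N^3\le\varepsilon$. □

By (5.5), $Kx'$ is the second component of $K^*Kx'$. The two runs and the restart thus form a single sequence of $k:=2N+1$ steps

$$x_i=T_i(\xi_i,O\xi_i),\qquad O:=K^*K,\qquad x_{-1}=x_0=0,\qquad x_k=x''. \tag{6.2}$$

We will use the following properties of this sequence.

- Each $\xi_i$ is a linear combination of $x_{i-1}$ and $x_{i-2}$ whose coefficients have absolute sum at most $3$.
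- Each $T_i$ acts tree by tree and is $1$-Lipschitz in each argument.
- We have $\|O\|\le2$. The constraints in $G$ imply $\|\xi_i\|\le R:=5\sqrt N$.

## 7 Sampling

Only the linear operator $O$ links different trees, so it is the only object that must be sampled. From now on we work with Borel functions defined on all trees. We write $[\![x]\!]:=(\mathrm E\|x\|^2)^{1/2}$, where the expectation is over the random numbers of the algorithm. The following lemma is proved in Appendix B.

**Lemma 7.1.** *For each integer $m\ge2$ there is a random linear map $O_m$ such that*

$$[\![O_mx-Ox]\!]^2\le Cm^{-1/2}\|x\|^2\qquad\text{for every }x\in X.$$

*It is determined by a list of $m^5$ triples, each consisting of two forests and a planter. To compute $(O_mx)(\theta)$, one needs $x$ only on trees obtained as follows. Take a leaf of $\theta$ and a triple from the list, apply at most one move from each of its two forests, and plant on the resulting path with its planter.*

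Using a highly accurate $O_m$ in every step would be too expensive, so we use a multilevel scheme. For $1\le i\le k$ and $r\ge0$, let $O_{i,r}$ be an independent copy of $O_m$ with $m=m_r:=C_1256^r$. The integer $C_1$ is chosen so that $[\![O_{i,r}x-Ox]\!]\le4^{-r}\|x\|$. For each level $\ell\ge0$ set $x^\ell_{-1}=x_0^\ell:=0$ and

$$x_i^\ell:=T_i\Big(\xi_i^\ell,\ \sum_{r=0}^\ell O_{i,r}\big(\xi_i^{\ell-r}-\xi_i^{\ell-r-1}\big)\Big). \tag{7.1}$$

Here $\xi_i^\ell$ is formed from $x_{i-1}^\ell$ and $x_{i-2}^\ell$ as in (6.2), and $\xi_i^{-1}:=0$.

**Lemma 7.2.** *We have $[\![x_i^\ell-x_i]\!]\le R\,30^i\,2^{-\ell}$ for $0\le i\le k$ and $\ell\ge0$.*

*Proof.* We use induction on $i$. Put $a:=3R\,30^{i-1}$. The induction hypothesis gives $[\![\xi_i^\ell-\xi_i]\!]\le a2^{-\ell}$ for $\ell\ge0$. This also holds for $\ell=-1$, since $\|\xi_i\|\le R$. Hence $[\![\xi_i^\ell-\xi_i^{\ell-1}]\!]\le3a2^{-\ell}$.

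The functions $\xi_i^\ell$ depend only on the random numbers of earlier steps, so they are independent of the maps $O_{i,r}$. The sum in (7.1) therefore differs from $O\xi_i^\ell$ by at most

$$\sum_{r=0}^\ell4^{-r}\cdot3a2^{-(\ell-r)}\le6a2^{-\ell}.$$

The Lipschitz properties of $T_i$ and $O$ now yield $[\![x_i^\ell-x_i]\!]\le(1+2+6)a2^{-\ell}\le R\,30^i2^{-\ell}$. □

The recursion (7.1) nests trees with $2^N$ leaves to depth $k$. The next lemma shows that most of the resulting paths coincide.

**Lemma 7.3.** *Fix a path $\omega$ and a sequence of $p$ forests. Consider all paths obtained from $\omega$ by applying, in order, at most one move from each forest. All of them together can be generated with at most $4^p6^N$ calls.*

*Proof.* Each such path is a composition of calls. By (2.1), we may delete every call that is followed by a call with the same or an earlier date. The surviving calls have strictly increasing dates. Since dates increase within a move, the survivors of a move $f_{j,b}$ form an initial segment of it, possibly empty.

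We claim that the reduced composition is determined by three pieces of information:

1. the set of forests that have survivors, with at most $2^p$ possibilities;
2. the nondecreasing sequence of their starting stages $j$, with at most $2^{N+p}$ possibilities;
3. for each grid date $t_i$, whether a non-initial call of some move survives at $t_i$ and, if so, its bit $e$, with at most $3^N$ possibilities.

Indeed, a surviving non-initial call at $t_i$ must belong to the last surviving move whose starting stage is at most $i$. So the bits can be assigned to their moves, and this identifies all seeds.

Removing the last call from a reduced composition leaves another reduced composition. If results are stored, each reduced composition thus costs one call. □

**Theorem 7.4.** *For all $\nu\in[0,1]$ and $\varepsilon\in(0,1]$ we have $Q^{\rm pol}_\nu(\varepsilon)\le\exp\big(C\varepsilon^{-2/(3+3\nu)}\big)$.*

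*Proof.* Let $\ell$ be the least integer with $R\,30^k2^{-\ell}\le\varepsilon$. By (5.1), $\ell\le CN$. Let $\hat v$ and $v$ be the control components of $x_k^\ell$ and $x_k$. Then $[\![\hat v-v]\!]\le\varepsilon$. Moreover, $\hat v$ satisfies the control constraints because the last step is a proximal step.

*The policy.* Draw $\lceil\varepsilon^{-2}\rceil$ independent pairs, each consisting of a seed $U$ and a planter $(f,\alpha)$. Given $t$ and $\omega|_{[0,t]}$, plant for each pair a tree $\theta$ on $S(t,\omega,U)$ and evaluate $\hat v_t^\alpha(\theta)$. Here we use a Borel version of $\hat v$, projected onto $\Gamma_t$ on the exceptional null set. Let $u_t(\omega)$ be the average of these values. Then $u$ is admissible.

Given $\zeta$ and the maps $O_{i,r}$, the averaged terms are independent, bounded by $1$, and have mean $\mathrm E(\hat v_t\mid\mathcal F_t)$. Hence $[\![u-\bar v]\!]\le2\varepsilon$. Since $J$ is $3$-Lipschitz, Propositions 5.1 and 6.1 give

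$$\mathrm EJ(u)\le J(\bar v)+6\varepsilon\le\inf\mathcal P+129\varepsilon.$$

*The number of calls.* Unroll (7.1) for one planted tree. Every recursive request lowers the step index. It either stays on the same tree and level, or it passes through some $O_{i,r}$ and lowers the level by at least $r$. A chain of requests therefore makes a *selection*: for each step $i$, either nothing, or an index $r_i$ together with one of $m_{r_i}^5\le C_2^{r_i+1}$ triples. The chosen indices sum to at most $\ell$.

Record "nothing" as $r_i=-1$. The nonnegative integers $r_i+1$ then sum to at most $k+\ell$, so there are at most $2^{2k+\ell}C_2^{k+\ell}$ selections.

Together with the initial planter, a selection fixes a sequence of at most $3k+1$ forests. Every path that occurs in a chain with this selection is covered by Lemma 7.3. One decision therefore requires at most

$$\lceil\varepsilon^{-2}\rceil\big(1+2^{2k+\ell}C_2^{k+\ell}\,4^{3k+1}6^N\big)\le e^{CN}$$

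calls. Replacing $\varepsilon$ by $\varepsilon/129$ completes the proof. □

## 8 Optimality

We now hide one bit in the law of the data. Few samples reveal nothing about this bit, but it affects the optimal value. The symbols $k,\ell,m,N,f,\theta$ of the preceding sections are released for reuse.

Fix an integer $k\ge1$. Let $q=2^\ell$ be the least power of two with $q\ge4k^2$, and set $m:=\lfloor q/(2k)\rfloor$ and $N:=k\ell$. Then

$$1\le m<q,\qquad km/q\le\tfrac12,\qquad(m+1)^k\ge2^{N/2}. \tag{8.1}$$

Identify the field $\mathbb K$ of order $q$ with $\{\pm1\}^\ell$ by any bijection. All polynomials below are over $\mathbb K$ and have degree at most $m$. The *top coefficient* is that of degree $m$, and it may be zero.

We label the $q$-ary tree of depth $k$ at random. The root has a prescribed label, $0$ or $1$. An inner vertex with label $\eta$ independently draws a uniform polynomial $f$ with top coefficient $\eta$. Its child $r\in\mathbb K$ receives the label $f(r)$.

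**Lemma 8.1.** *The joint law of the labels of any fixed set of fewer than $(m+1)^k$ leaves does not depend on the root label.*

*Proof.* We prove this for arbitrary root labels in $\mathbb K$ by induction on the depth, keeping $q$ and $m$ fixed. Depth zero is trivial. At depth $i$, call a child of the root *heavy* if at least $(m+1)^{i-1}$ of the chosen leaves lie below it. There are at most $m$ heavy children. By interpolation, their labels are independent and uniform, whatever the top coefficient is. Given the labels of all children, the subtrees are independent. Below a child that is not heavy, the law of the chosen labels does not depend on that child's label, by the induction hypothesis. The claim follows. □

Each fixed labelling defines an instance of $\mathcal P$ as follows.

*The data.* Independent fair signs $b_1,\dots,b_N$ are revealed at the dates $t_j=j/N$. Grouped into $k$ blocks of length $\ell$, they form elements $r_1,\dots,r_k$ of $\mathbb K$ and so select a leaf. The label $\eta$ of this leaf is revealed at time $1$. Specifically, $\zeta$ has $N+1$ coordinates. The $j$th jumps from $0$ to $b_j$ at $t_j$. The last jumps at time $1$ to a positive integer code for $\eta$, multiplied by a further independent fair sign. Thus $\zeta$ is a Markov martingale.

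The simulator reads the remaining signs from its seed and looks up the label of the selected leaf. If $t=1$, or if the given history is impossible under all labellings, it returns the given path stopped at $t$. Each call therefore reveals the label of at most one leaf, and the arguments of the call determine which one.

*The dynamics.* Let $\Gamma$ be the unit ball of $\mathbb R^{\mathbb K\times\mathbb K}$. The state consists of $N$ copies of this space, and during $I_j$ the matrix $W_t$ is the embedding into the $j$th copy. We set $c:=0$.

*The terminal cost.* Given $r_1,\dots,r_k$ and $\eta$, a *chain from* $\eta_0$ is a sequence of polynomials $f_1,\dots,f_k$ with the following property. If $\eta_i:=f_i(r_i)$, then $f_i$ has top coefficient $\eta_{i-1}$ for all $i$, and $\eta_k=\eta$. Chains from $0$ always exist, because the constant terms are free. The polynomials along the selected branch form the *true chain*. It starts from the root label, and its $i$th member depends only on $r_1,\dots,r_{i-1}$.

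For a polynomial $f$ and a nonempty set $B\subset\mathbb K$, let $e(f,B)$ be the indicator vector of $\{(r,f(r)):r\in B\}$, scaled to unit length. For a stage $j$ in block $i$, let $B_j$ and $B_j^+$ be the sets of values of $r_i$ that are still possible just before and just after $b_j$ is revealed. For a chain $f'$ define

$$w_j(f'):=e(f_i',B_j)-\sqrt2\,e(f_i',B_j^+).$$

On the graph of $f_i'$, its entries are $-|B_j|^{-1/2}$ over $B_j^+$ and $+|B_j|^{-1/2}$ over the other half of $B_j$. All other entries vanish. So $w_j(f')$ is a unit vector, and for fixed $f_i'$ it changes sign with $b_j$. For $z=(z^1,\dots,z^N)$ put

$$g_0(z,\zeta):=N^{-1/2}\max_{f'\text{ chain from }0}\ \sum_{j=1}^N\langle w_j(f'),z^j\rangle.$$

On paths that are impossible under all labellings, put $g_0:=0$. The function $g_0$ is convex and $1$-Lipschitz in $z$. It depends only on the observed path, and it is the same function for all labellings.

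**Lemma 8.2.** *Let $\gamma:=\frac12N^{-3/2}$. If the root label is $0$, then $\mathrm E\,g_0(z_1,\zeta)\ge0$ for every admissible control. If the root label is $1$, then some admissible control achieves $g_0(z_1,\zeta)\le-\gamma$ almost surely.*

*Proof.* Let $f$ be the true chain. If the root label is $0$, then $f$ competes in the maximum. The component $z_1^j$ depends only on $b_1,\dots,b_{j-1}$, and $w_j(f)$ has conditional mean zero given these signs. This proves the first claim.

If the root label is $1$, use $u_t:=e(f_i,B_j)$ for $t\in I_j$, where $i$ is the block of $j$. This control is admissible, and $z_1^j=e(f_i,B_j)/N$. Fix any chain $f'$ from $0$, with labels $\eta_i'$. Let $a_i(B)$ be the fraction of points of $B$ at which $f_i$ and $f_i'$ agree. Then

$$\langle w_j(f'),e(f_i,B_j)\rangle=a_i(B_j)-a_i(B_j^+).$$

Over block $i$ these terms telescope to $a_i(\mathbb K)-1_{\{\eta_i=\eta_i'\}}$. If $\eta_{i-1}\ne\eta_{i-1}'$, then $f_i\neq f_i'$, and the two polynomials agree in at most $m$ points. Hence the contribution of block $i$ is at most

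$$1_{\{\eta_{i-1}=\eta_{i-1}'\}}-1_{\{\eta_i=\eta_i'\}}+m/q.$$

Since $\eta_0\ne\eta_0'$ and $\eta_k=\eta_k'$, the sum over all blocks is at most $-1+km/q\le-\frac12$. Multiplication by $N^{-3/2}$ proves the second claim. □

**Theorem 8.3.** *There are universal constants $a,\varepsilon_0>0$ such that $Q^{\rm val}_\nu(\varepsilon)\ge\exp\big(a\,\varepsilon^{-2/(3+3\nu)}\big)$ for all $\nu\in[0,1]$ and $0<\varepsilon\le\varepsilon_0$. The bound already holds for instances with deterministic $\Gamma$ and $W$, Markov martingale data, and all dimensions at most $C\varepsilon^{-10/3}$.*

*Proof.* Let $g_\gamma(z):=\min_{z'}\{g_0(z')+|z-z'|^2/(2\gamma)\}$ be the Moreau envelope of $g_0$. It is convex and satisfies $g_0-\gamma/2\le g_\gamma\le g_0$ and $|\nabla g_\gamma|\le1$. Moreover,

$$|\nabla g_\gamma(z)-\nabla g_\gamma(z')|\le\min\{2,|z-z'|/\gamma\}\le2\big(|z-z'|/\gamma\big)^\nu.$$

Thus $g:=\frac12\gamma^\nu g_\gamma$ satisfies (C2) and (C3). By Lemma 8.2,

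$$\inf\mathcal P\ge-\tfrac14\gamma^{1+\nu}\ \text{ for root label }0,\qquad\inf\mathcal P\le-\tfrac12\gamma^{1+\nu}\ \text{ for root label }1.$$

Consider an algorithm with fewer than $(m+1)^k$ calls, and fix its random numbers. It observes a given sequence of labels exactly when a certain fixed set of fewer than $(m+1)^k$ leaves carries these labels. By Lemma 8.1, its output has the same law for both root labels. If its expected error is at most $\varepsilon$ on every instance, the two ranges of optimal values can therefore be at most $2\varepsilon$ apart. In view of (8.1),

$$Q^{\rm val}_\nu(\varepsilon)\ge2^{N/2}\qquad\text{whenever }\varepsilon<\gamma^{1+\nu}/8.$$

For small $\varepsilon$, take the largest $k$ that satisfies this condition. Increasing $k$ by one multiplies $N=k\lceil\log_2(4k^2)\rceil$ by a bounded factor. Hence $N$ lies between two universal positive multiples of $\varepsilon^{-2/(3+3\nu)}$. The largest dimension is that of the state, namely $Nq^2\le64N^5\le C\varepsilon^{-10/3}$. □

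The main result now follows.

**Theorem 8.4.** *There are universal constants $a,b,\varepsilon_0>0$ with the following property. For every $\nu\in[0,1]$ and $0<\varepsilon\le\varepsilon_0$, both complexities $Q\in\{Q^{\rm val}_\nu,Q^{\rm pol}_\nu\}$ of the problem class (C1)–(C3) satisfy*

$$\exp\big(a\,\varepsilon^{-2/(3+3\nu)}\big)\le Q(\varepsilon)\le\exp\big(b\,\varepsilon^{-2/(3+3\nu)}\big).$$

*Proof.* Lemma 3.3 transfers the upper bound of Theorem 7.4 to values, and the lower bound of Theorem 8.3 to policies. The factor $\varepsilon^{-4}$ is absorbed by the constants because $2/(3+3\nu)\ge1/3$. □

**Remark 8.5.** In the hard instances, the number of stages and all dimensions are polynomial in $1/\varepsilon$. Hence no simulation-based method for this class has a complexity that is jointly polynomial in these parameters and $1/\varepsilon$, even for smooth costs. The instances do use a growing dimension and a matrix $W_t$ that changes from stage to stage. We make no optimality claim for fixed dimension or for coefficients that are smooth in time.

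## A Proof of Lemma 3.3

Fix the random numbers of a policy algorithm with accuracy $\varepsilon$ and $Q$ calls per decision, and let $u$ be its policy. Put $m:=\lceil49\varepsilon^{-2}\rceil$. Draw a path $\zeta$ and independent uniform dates $\tau_0,\dots,\tau_m$, and set $\hat z:=\frac1m\sum_{i=1}^mA_{\tau_i}u_{\tau_i}$. Then $\mathrm E|\hat z-Au|^2\le1/m$. The quantity

$$c_{\tau_0}(u_{\tau_0},\hat z_{\tau_0},\zeta)+g(\hat z_1,\zeta)$$

is bounded by $5$ in absolute value. Its mean is $\mathrm E\,\Phi(u,\hat z)$, which lies within $2m^{-1/2}$ of $J(u)$. The average of $m$ independent copies therefore estimates $J(u)$ with expected error at most $7m^{-1/2}\le\varepsilon$.

The gap $J(u)-\inf\mathcal P$ is nonnegative and has mean at most $\varepsilon$. So we have estimated $\inf\mathcal P$ with expected error at most $2\varepsilon$, using at most $m(1+(m+1)Q)$ calls. □

## B Proof of Lemma 7.1

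Let $\varphi(t)$ be $t$ rounded down to a multiple of $h/m$. For $t\in I_j$ write $\varphi(t)=t_{j-1}+\tau(t)h$. A *stock* is a collection of $m^2$ independent forests $f^{\tau,\iota}$, with offsets $\tau\in\{0,\frac1m,\dots,\frac{m-1}m\}$ and indices $\iota=1,\dots,m$. We approximate $K^*$ and $K$ separately, using independent random numbers.

*The adjoint.* Draw a stock. For $t\in I_j$, let $\hat M_t(\omega)$ be the average of $y(f^{\tau(t),\iota}_{j,b}(\omega))$ over all $\iota$ and all $|b|=N-j$. This function is non-anticipative. By Lemma 4.2(ii), its conditional mean given $\zeta$ is $M_{\varphi(t)}$, and

$$\mathrm E|\hat M_t-M_t|^2\le\Delta_j/m+\mathrm E|M_t-M_{\varphi(t)}|^2.$$

By (4.1) and Lemma 4.3(i), the integral of this bound over $t$ is at most $2\rho^2\|y\|^2/m$. Define $K_m'y$ by (5.5) with $\hat M_t$ in place of $M_t$. The average $\bar y_j$ is computed exactly from the leaves. Then

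$$[\![K_m'y-K^*y]\!]^2\le2\|y\|^2/m. \tag{B.1}$$

*The operator $K$.* Draw $m$ planters. Let $\check x(\omega)=(\check v,\check s)(\omega)$ be the average, over these planters, of the $\alpha$-component of $x$ on the tree planted on $\omega$. With $\tilde x=(\tilde v,\tilde s):=\mathrm E(x\mid\mathcal F_1)$ we have

$$[\![\check x-\tilde x]\!]^2\le\|x\|^2/m,\qquad[\![\check x]\!]\le\|x\|.$$

Let $r:=\lceil\log_2m\rceil$, and let $\psi$ be as in Lemma 4.3(iii). The operators $A^\psi$ and $A^\varphi$ take the same values on $v$ and $\tilde v$. Hence

$$(A^1-A^{\rm id})v-(A^\psi-A^\varphi)\check v=(A^1-A^\psi)v-(A^{\rm id}-A^\varphi)v+(A^\psi-A^\varphi)(\tilde v-\check v).$$

By Lemma 4.3, the three terms on the right have mean squares at most $h/m$, $2h/m$ and $2(r+1)h/m$ times $\|x\|^2$, respectively.

It remains to sample $A^\varphi\check v$ and $A^\psi\check v$. Draw a second stock and estimate their values at $\omega$ by

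$$\hat A^\varphi:=\frac1m\sum_{\iota,j}\int_{I_j}(A_t\check v_t)\big(f^{\tau(t),\iota}_{j,\emptyset}(\omega)\big)\,dt,\qquad\hat A^\psi:=\frac1m\sum_{\iota,j}\int_{I_j}(A_t\check v_t)\big(f^{0,\iota}_{j+r+1,\emptyset}(\omega)\big)\,dt.$$

In the second sum, the move is omitted when $j+r\ge N$. Given $\omega$ and the planters, both estimates are unbiased. Within each sum the $mN$ integrals are independent, because they use different seeds. By the Cauchy–Schwarz inequality, the second moment of an integral over $I_j$, averaged over $\omega$, is at most $h\int_{I_j}\mathrm E|\check v_t|^2dt$. So each estimate has mean square error at most $h\|x\|^2/m$.

Set $K_mx:=\check s-\rho^{-1}(\hat A^\psi-\hat A^\varphi)$. Since $\rho^2=2h$, the preceding estimates give

$$[\![K_mx-Kx]\!]^2\le C\,\frac{\log m}m\,\|x\|^2. \tag{B.2}$$

*Composition.* Put $O_m:=K_m'K_m$. Then

$$O_mx-Ox=(K_m'-K^*)K_mx+K^*(K_m-K)x.$$

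As $K_m'$ and $K_m$ are independent, (B.1) and (B.2) imply the asserted error bound. The two stocks and the planters give $m^2\cdot m^2\cdot m=m^5$ triples, and by construction $x$ is evaluated only on the trees described in the lemma. □
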